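# The Price of Adaptivity in Adversarial Linear Bandits: A Polynomial Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial linear bandits are studied against two kinds of opponent. An oblivious adversary fixes its rewards in advance, while an adaptive adversary reacts to the learner's past actions. For the action sets whose regret is understood, the two minimax regrets agree up to logarithmic factors. We show that this agreement fails in general. On a translated group-Lasso ball in dimension $d$, for all horizons $T\ge d^{5/3}$, the minimax regret is $\tilde\Theta(d^{2/3}\sqrt T)$ against oblivious adversaries and $\tilde\Theta(d^{5/6}\sqrt T)$ against adaptive ones. The adaptive lower bound holds even for pseudo-regret. Consequently, the standard analysis of mirror descent cannot reach the oblivious rate with any regularizer or unbiased estimator. Our algorithm tracks the value of each group without learning its best action, learns only selected groups, and pays for each selection out of gains over the best fixed action.

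## 1 Introduction

Adversarial linear bandits are a basic model of sequential decisions with aggregate feedback, covering online routing [4], subset selection [5] and the multi-armed bandit [3]. The learner repeatedly picks a point of a known set in $\mathbb R^d$ and observes only the value of an unknown linear function at that point. The attainable regret depends on the geometry of the set [6, 7], and even translating the set can change it by a power of $d$ [22].

Much work has gone into extending guarantees from oblivious to adaptive adversaries. This was done for the simplex in [3] and through self-concordant barriers in [16]. Zimmert and Lattimore [24] obtained high-probability regret of order $\sqrt{dT\log N}$ for any $N$ actions, matching the oblivious bound of [6]. Recent papers treat paths in acyclic graphs [17], subsets of fixed size [5] and the Euclidean ball [20]. Separations are known in other models: when the adversary also chooses the available actions [11], and when several regret criteria must be met at once [19, 21].

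To our knowledge, the basic question has remained open. *On a fixed action set, are the oblivious and adaptive minimax regrets always equal up to logarithmic factors?* With full information they coincide, and mirror descent is nearly optimal in great generality [23]. The question also bears on whether that universality extends to bandits, because the usual mirror descent bounds on pseudo-regret hold against both adversaries.

This paper answers the question in the negative. Our action set is the convex hull of $K$ Euclidean balls of dimension $m$. An adaptive adversary can make the learner study a constant fraction of the balls. Against an oblivious adversary, up to $\sqrt m$ balls cost no more than one, apart from logarithmic factors.

The closest earlier ideas are the following. Kong, Valiant and Brunskill [14] showed that an optimal value can be estimated with fewer samples than an optimal policy. Maiti, Xu and Jamieson [18] used norm estimation on a union of balls to separate adaptive from non-adaptive *sampling* in stochastic best-arm identification. Qian and Wei [21] used negative static regret to pay for exploration against an oblivious adversary. In our problem the rewards change arbitrarily, every measurement incurs regret, and the leading ball may change many times.

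## 2 Preliminary

We work with rewards. Throughout, $\|\cdot\|$ is the Euclidean norm and the horizon $T\ge2$ is known.

**Definition 1 (Linear Bandit).** Let $\mathcal A\subset\mathbb R^d$ be compact. In round $t$, the adversary chooses a linear function $f_t$ with $|f_t|\le1$ on $\mathcal A$. The learner simultaneously chooses $a_t\in\mathcal A$, and then observes $f_t(a_t)$. Its regret is
$$\max_{a\in\mathcal A}\ \mathbb E\sum_{t=1}^T\big(f_t(a)-f_t(a_t)\big).$$

- $R_T^{\rm obl}$ is the minimax regret when $f_1,\dots,f_T$ are fixed before play.
- $R_T^{\rm ad}$ is the minimax regret when $f_t$ may depend on $a_1,\dots,a_{t-1}$.

For adaptive adversaries this criterion is called pseudo-regret. A lower bound on it also holds with the maximum inside the expectation.

**Definition 2 (Action Set).** For $d=mK+1$, let
$$\mathcal A_{m,K}=\Big\{(1,u_1,\dots,u_K):\ u_k\in\mathbb R^m,\ \sum_{k}\|u_k\|\le1\Big\}.$$

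- The rewards are $f_t(a)=b_t+\sum_k\langle\theta_{t,k},u_k\rangle$, where $|b_t|+\max_k\|\theta_{t,k}\|\le1$.
- The *pure action* $(k,u)$, with $\|u\|\le1$, has $u_k=u$ and all other blocks zero. These actions form *ball $k$*.
- The cumulative reward is $F_{s,t}=\sum_{s<\tau\le t}f_\tau$.
- The *value* of ball $k$ is $V_k(s,t)=\max_uF_{s,t}(k,u)$. We write $V(s,t)=\max_kV_k(s,t)$, which is also the maximum of $F_{s,t}$ over $\mathcal A_{m,K}$.

Let $L=C_0\log(2dT)$, where $C_0$ is a sufficiently large absolute constant. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants that do not depend on $C_0$.

We use the following standard combination of exponential weights for linear bandits [6, 7] with fixed share [3, 10]. Appendix D contains a proof.

**Proposition 1 (Interval Regret).** For each nonempty $\mathcal O\subseteq[K]$ and each $\eta>0$, there is a policy such that, for every fixed interval $I$ of its at most $T$ rounds and every pure action $a$ in a ball of $\mathcal O$,
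$$\mathbb E\sum_{t\in I}\big(f_t(a)-f_t(a_t)\big)\le\frac{mL}{\eta}+8\eta m|\mathcal O||I|+\frac{|I|}{T}.$$
This holds against both kinds of adversary.

## 3 Main Theory

Our main result determines both minimax regrets up to logarithmic factors.

**Theorem 1 (Polynomial Separation).** Let $K\le\sqrt m$ and $T\ge m^2K$. On $\mathcal A_{m,K}$,
$$m\sqrt T\ \lesssim\ R_T^{\rm obl}\ \lesssim\ L^6m\sqrt T,\qquad\quad m\sqrt{KT}\ \lesssim\ R_T^{\rm ad}\ \lesssim\ m\sqrt{LKT}.$$
In particular, if $m=K^2$, then $R_T^{\rm obl}=\tilde\Theta(d^{2/3}\sqrt T)$ and $R_T^{\rm ad}=\tilde\Theta(d^{5/6}\sqrt T)$.

The adaptive upper bound is Proposition 1 with $\mathcal O=[K]$ and $\eta=\sqrt{L/(KT)}$. Section 3.1 gives the lower bounds. Sections 3.2–3.4 give the oblivious upper bound, which is the main difficulty.

### 3.1 Lower Bounds

Finding a good direction in a ball takes time. An adaptive adversary can remove the reward from a ball just before the learner has had that time. It does so for every ball except one, which it chooses secretly in advance. The proofs are in Appendix A.

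**Theorem 2 (Lower Bounds).** If $T\ge m^2K$, then $R_T^{\rm ad}\ge2^{-16}m\sqrt{KT}$ and $R_T^{\rm obl}\ge2^{-16}m\sqrt T$.

Since the comparator is fixed in advance, the theorem also limits the usual potential argument for mirror descent in its follow-the-regularized-leader form.

**Proposition 2 (Limit of Potential Arguments).** Let $T\ge m^2K$, and let $\Psi:\mathbb R^d\to\mathbb R$ satisfy $\Psi(x)\ge\max_{a\in\mathcal A_{m,K}}\langle x,a\rangle$. Suppose each $x$ is assigned, measurably, a distribution for the action $a$ and an estimator $\hat f$ computed from $(a,f(a))$. Suppose also that, for every admissible $f$,
$$\mathbb E\hat f=f,\qquad \mathbb E\Psi(x+\hat f)\le\Psi(x)+\mathbb Ef(a)+v.$$
Then the resulting regret bound $\Psi(0)+vT$ is at least $2^{-16}m\sqrt{KT}$.

Thus no choice of regularizer, exploration scheme or unbiased estimator lets this argument attain $R_T^{\rm obl}$.

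### 3.2 Value Tracking

From now on the rewards are fixed in advance and $K\le\sqrt m$. Set
$$\varepsilon=Lm\sqrt T,\quad \lambda=L\varepsilon,\quad \mu=L^3\varepsilon,\quad \rho=L^5\sqrt m,\quad \Gamma=\rho\varepsilon,\quad q=\frac1{2K}.$$
We assume $\varepsilon\le T$, since the upper bound is otherwise trivial.

The first component of the algorithm is a *scout*. It independently declares each round a *side round* with probability $q$, and a *main round* otherwise. On a side round it may play an action, called a *probe*. It uses only its own randomness and the results of its own probes.

The scout occasionally raises an *alarm* and restarts. The alarms divide the horizon into *epochs*. At each time $s\le t<e$ of an epoch $(s,e]$, it reports estimates $\hat V_k(t)\in[-\infty,\infty)$, at least one of which is finite.

**Theorem 3 (Value Tracking).** There is a scout for which the following hold in all epochs $(s,e]$ simultaneously, with probability at least $1-1/T$.

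- **(a) Accuracy.** For all $k$ and $s\le t<e$, we have $\hat V_k(t)\le V_k(s,t)+\mu/2$. If $V_k(s,t)\ge V(s,t)-\Gamma$, then also $\hat V_k(t)\ge V_k(s,t)-\mu/2$.
- **(b) Cost.** The probes of the epoch have total regret $O(L\mu)$ relative to a pure action maximizing $F_{s,e}$.
- **(c) Alarms.** If the epoch ends in an alarm, then $V(s,\tau)+V(\tau,e)\ge V(s,e)+\Gamma$ for some $\tau\in[s,e)$.
- **(d) Subsampling.** On every interval, the reward of each action over the side rounds is within $2\varepsilon$ of $q$ times its total reward.

The proof is in Appendix B. Two features matter for what follows.

- Near-optimal actions are evaluated only at the coarse scale $\Gamma$. The values of the balls are known about $\sqrt m$ times more accurately, because the scout removes the bias from a quadratic statistic.
- An alarm certifies that a sequence with one switch beats every fixed action on the epoch by $\Gamma$.

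### 3.3 Selective Opening

The learner runs Proposition 1 with $\eta=1/\sqrt T$ on a set of *open* balls. Each open ball then costs $O(\varepsilon)$, as does each switch of the comparator. We cannot keep the number of open balls small. Instead, we arrange that many openings occur only when a switching comparator gains enough to pay for them.

At the start of an epoch, close all balls and draw independent standard exponential variables $\xi_1,\dots,\xi_K$, as in the perturbed leader method [12]. At each time $s\le t<e$, open for the rest of the epoch every ball $k$ with
$$\hat V_k(t)+\mu\xi_k\ \ge\ \max_j\big(\hat V_j(t)+\mu\xi_j\big)-4\mu.\tag{1}$$

A *plan* partitions $(s,e]$ into intervals $(t',t]$ and assigns to each a ball $k$ that has been opened by time $t'$. Its *score* is the sum of $V_k(t',t)-\lambda$ over these intervals. Define
$$U=(\text{largest score of a plan})-\lambda\cdot(\text{number of balls opened}).$$

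**Theorem 4 (Openings Pay for Themselves).** Fix an epoch and estimates that satisfy Theorem 3(a). Then $\mathbb E_\xi U\ge V(s,e)-O(L\mu)$.

The proof is in Appendix C. It needs the values $V_k$ to be independent of $\xi$. The adversary of Theorem 2 destroys this independence by removing the reward from whichever balls the perturbation favors.

### 3.4 Oblivious Upper Bound

Each epoch costs $O(L\mu)$, but there may be many epochs. We therefore stop the scout after a random number of alarms and open all the balls. This is expensive, but by Theorem 3(c) the expense is recovered whenever another alarm would have followed.

The complete algorithm uses three copies of Proposition 1, each with $\eta=1/\sqrt T$ and each seeing only its own rounds.

1. Draw $J\ge1$ with $\mathbb P(J\le j)=\min\{1,2^{j-1}/K\}$.
2. Until the $J$th alarm, run the scout and rule (1).
   - On main rounds, use the first copy on the open balls. Restart it whenever an epoch begins or a ball opens.
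   - On side rounds without a probe, use the second copy on all balls. Restart it whenever an epoch begins.
3. After the $J$th alarm, use the third copy on all balls in every remaining round.

**Theorem 5 (Oblivious Regret).** Against every oblivious adversary, this algorithm has regret $O(L^6m\sqrt T)$.

The proof is in Appendix D. Together with Theorem 2 and Proposition 1, it establishes Theorem 1.

## 4 Limitations and Future Work

The result has the following limitations.

- **Logarithmic Factors**: We have not optimized the power of $L$. The ratio of the two regrets is $d^{1/6+o(1)}$ when $\log T=d^{o(1)}$. The bounds do not separate them for fixed $d$ as $T\to\infty$.
- **Computation**: Proposition 1 uses a net of size exponential in $m$.
- **Scope of Proposition 2**: It limits the bounds that the standard argument can prove. A different analysis of a mirror descent algorithm could conceivably exploit obliviousness.

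Two questions remain open.

- **Largest Separation**: We do not know whether $1/6$ is the largest possible exponent.
- **General Action Sets**: A geometric characterization of $R_T^{\rm obl}$ is missing. Our example suggests that it must distinguish the cost of estimating a value from the cost of attaining it.

## 5 Conclusion

Adaptive adversaries can be polynomially stronger than oblivious ones in linear bandits on a fixed convex action set. The separation holds for ordinary regret at the $\sqrt T$ rate, and both rates in our example are tight up to logarithmic factors. Hence no general conversion from oblivious to adaptive guarantees can lose only logarithmic factors.

## A Proofs of Lower Bounds

Let the offsets $b_t$ be independent with density $\varphi(x)=2\cos^2(\pi x)$ on $[-\frac12,\frac12]$. Since $\int((\sqrt\varphi)')^2=\pi^2$, the Hellinger affinity of $\varphi$ and its shift by $\delta$ satisfies
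$$\int\sqrt{\varphi(x)\varphi(x-\delta)}\,dx\ge1-\pi^2\delta^2/2.\tag{2}$$
The next lemma uses the coordinatewise stopping argument of [15, Chapter 24].

**Lemma 1.** Let $\Delta=2^{-14}m/\sqrt n$, and let $\theta$ be uniform on $\{\pm\Delta/\sqrt m\}^m$. A randomized strategy makes at most $T$ adaptive queries $u_t$ with $\sum_t\|u_t\|^2\le2n$, and observes $b_t+\langle\theta,u_t\rangle$. Let $H$ consist of its observations and internal randomness. Then $\mathbb E\|\mathbb E[\theta\mid H]\|\le\Delta/8$.

*Proof.* Fix the internal randomness. Let $P_\theta$ be the law of the observations, and let $\theta^i$ be $\theta$ with coordinate $i$ negated.

For a given $i$, halt the strategy just before $\sum_tu_{t,i}^2$ would exceed $256n/m$. By (2), a query $u$ has affinity at least $1-2\pi^2\Delta^2u_i^2/m$ under $\theta$ and $\theta^i$. Backward induction, using $(1-x)(1-x')\ge1-x-x'$, shows that the halted transcripts have affinity at least $1-512\pi^2\Delta^2n/m^2$. Their total variation distance is therefore at most $32\pi\Delta\sqrt n/m\le1/128$.

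On any complete run, at most $m/128$ coordinates exceed the halting threshold. Hence
$$\frac1m\sum_i{\rm TV}(P_\theta,P_{\theta^i})\le\frac1{128}+\frac1{128}=\frac1{64}.$$
Let $z_i=\mathbb E[\operatorname{sign}\theta_i\mid H]$. Convexity of total variation gives $\mathbb Ez_i^2\le\mathbb E|z_i|\le\mathbb E_\theta{\rm TV}(P_\theta,P_{\theta^i})$. Thus $\mathbb E\|\mathbb E[\theta\mid H]\|^2\le\Delta^2/64$. ∎

*Proof of Theorem 2.* Let $n=T/K$. Draw $\theta_1,\dots,\theta_K$ independently as in Lemma 1, and draw $k^*$ uniformly from $[K]$. Call ball $k$ *fresh* in round $t$ if the past actions satisfy $\sum_{\tau<t}\|u_{\tau,k}\|<n$.

The adversary sets $\theta_{t,k}=\theta_k$ if $k$ is fresh or $k=k^*$, and $\theta_{t,k}=0$ otherwise. These rewards are admissible because $\Delta\le1/2$. The offsets cancel in the regret, so we omit them when counting rewards. The comparator $(k^*,\theta_{k^*}/\Delta)$ earns $T\Delta$.

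While ball $k$ is fresh, the learner earns $\langle\theta_k,S_k\rangle$ from it, where $S_k$ is the sum of the blocks $u_{t,k}$ over those rounds. Their norms are at most 1 and sum to at most $n+1\le2n$. Given $k^*$ and the other parameters, this part of the game is a strategy as in Lemma 1, and $S_k$ is determined by $H$. Therefore $\mathbb E\langle\theta_k,S_k\rangle\le2n\Delta/8$. Fresh balls contribute at most $T\Delta/4$ in total.

All other reward comes from $k^*$ after it ceases to be fresh. Until then, the game agrees with the game in which no ball is exempt, and that game is independent of $k^*$. In it, at least $jn$ rounds pass before $j$ balls have ceased to be fresh. The expected remaining reward is thus at most
$$\frac\Delta K\sum_{j=1}^K(T-jn)\le\frac{T\Delta}2.$$
The average regret is at least $T\Delta/4=2^{-16}m\sqrt{KT}$. Some choice of $(\theta_1,\dots,\theta_K,k^*)$ attains this bound, and that choice fixes the comparator.

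For the oblivious bound, take $n=T$, keep $\theta_{t,1}=\theta_1$ throughout, and set all other blocks to zero. By Lemma 1 the learner earns at most $T\Delta/4$, while the comparator earns $T\Delta$. ∎

*Proof of Proposition 2.* In round $t$, use the distribution and estimator assigned to $x_{t-1}=\sum_{\tau<t}\hat f_\tau$. For every adaptive adversary and every fixed $a$, conditioning on the past gives
$$\mathbb E\sum_tf_t(a)=\mathbb E\langle x_T,a\rangle\le\mathbb E\Psi(x_T)\le\Psi(0)+vT+\mathbb E\sum_tf_t(a_t).$$
Now apply Theorem 2. ∎

## B Proofs of Value Tracking

### B.1 Two tools

Call an adapted sequence of random vectors $X_\tau$ *$\sigma$-light* if, for every predictable unit vector $w$,
$$|\langle w,X_\tau\rangle|\lesssim\sigma,\qquad \mathbb E[\langle w,X_\tau\rangle^2\mid\text{past}]\lesssim\sigma^2/T.$$
Freedman's inequality [9] states that a martingale $M$ with $M_0=0$, increments bounded by $R$ and total conditional variance at most $v$ satisfies
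$$\mathbb P\big(\max_t|M_t|\ge x\big)\le2\exp\Big(-\frac{x^2}{2v+2Rx/3}\Big).$$
It gives the following fact.

> **(F)** If a scalar sequence of length at most $T$ is $\sigma$-light, then with probability at least $1-(2dT)^{-20}$ all partial sums of its conditionally centered terms have absolute value at most $L\sigma$.

We apply (F) for every possible starting time, ending time, ball, coordinate and sketch size. Terms outside the epoch or phase in question are set to zero, which is a predictable operation. There are at most $(2dT)^{10}$ applications in all.

The second tool is an identity. Let $\hat x_\tau=x_\tau+\zeta_\tau$ and $E_t=\sum_{s<\tau\le t}\zeta_\tau$. For a symmetric bilinear form $Q$, write $Q(x)=Q(x,x)$. Expanding both sides shows that, for every vector $Z$,
$$Q(Z+E_t)-\sum_\tau Q(\hat x_\tau)-Q(Z)=2\sum_\tau Q(Z+E_{\tau-1}-x_\tau,\zeta_\tau)-\sum_\tau Q(x_\tau),\tag{3}$$
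where the sums run over $s<\tau\le t$.

### B.2 Probing one ball

Identify an affine function $f(u)=f^0+\langle f^1,u\rangle$ on the unit ball with $(f^0,f^1)\in\mathbb R^{1+m}$. Inequalities between such functions are pointwise. The nonnegative functions form the cone $\mathcal C=\{f:f^0\ge\|f^1\|\}$. Define
$$[f,g]=f^0g^0-\langle f^1,g^1\rangle.$$
This form is nonnegative on $\mathcal C\times\mathcal C$. The next lemma is a version of the local exploration schemes of [1, 16].

**Lemma 2.** Let $y$ be affine with $\Gamma\le y\le4\rho T$. There are $2m$ points $u_j$ in the ball and an invertible matrix $A$ with the following properties. If each $u_j$ is probed with probability $\rho^2T/y(u_j)^2$, with at most one probe per round, then there is an estimator $\hat f$ that is unbiased for every affine $f$ with $|f|\le1$, and:

1. $A\hat f$ is $(1/\rho)$-light.
2. Every affine $g$ satisfies $|g|\le\sqrt2\,\|Ag\|\,y$.
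3. If $g,Y$ are affine and $|g|\le Y$, then $[g,\hat f]$ is $([Y,y]/\rho)$-light.
4. If $y'$ is affine, $y'\ge y/4$, and $y'(u)>8y(u)$ for some $u$, then $[y',y']\ge2[y,y]$.

*Proof.* Write $y=\sqrt{[y,y]}\,(\cosh\alpha,\ v\sinh\alpha)$ with $\|v\|=1$. Let $B$ act by
$$\begin{pmatrix}\cosh\alpha&-\sinh\alpha\\-\sinh\alpha&\cosh\alpha\end{pmatrix}$$
on the span of $(1,0)$ and $(0,v)$, and as the identity on its orthogonal complement. Put $A=B/\sqrt{[y,y]}$. Then $A$ is symmetric, and
$$A\mathcal C=\mathcal C,\qquad Ay=(1,0),\qquad [Af,Ag]=[f,g]/[y,y].$$

Let $\mathbf e_i$ be the standard basis of $\mathbb R^m$. The vector $A(1,\pm\mathbf e_i)$ lies in $\mathcal C$ and has inner product 1 with $y$. It therefore equals $(1,u_{\pm i})/y(u_{\pm i})$ for a point $u_{\pm i}$ of the ball. Consequently
$$c_{\pm i}:=f(u_{\pm i})/y(u_{\pm i})=(Af)^0\pm(Af)^1_i.$$
Hence $Af=Mc$, where $(Mc)^0=\frac1{2m}\sum_jc_j$ and $(Mc)^1_i=(c_{+i}-c_{-i})/2$. The rows of $M$ are orthogonal and have norm at most 1, so $\|M\|\le1$.

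Set $\hat c_j=f(u_j)y(u_j)/(\rho^2T)$ if probe $j$ is made, and $\hat c_j=0$ otherwise. Then $\hat f=A^{-1}M\hat c$ is unbiased. At most one coordinate of $\hat c$ is nonzero, $|\hat c_j|\le4/\rho$, and $\mathbb E\hat c_j^2\le1/(\rho^2T)$. This proves item 1.

For item 2, both vectors $\sqrt2\|Ag\|(1,0)\pm Ag$ lie in $\mathcal C$. Apply $A^{-1}$.

For item 3, we have $AY\pm Ag\in\mathcal C$. Every $z\in\mathcal C$ has $\|z\|\le\sqrt2z^0$, so
$$\|Ag\|\le\sqrt2(AY)^0=\sqrt2\,[Y,y]/[y,y].$$
Now use $[g,\hat f]=[y,y][Ag,A\hat f]$ and item 1.

For item 4, the vector $z=Ay'$ satisfies $z^0-\|z^1\|\ge1/4$ and $z^0+\|z^1\|>8$. Multiplying gives $[z,z]\ge2$. ∎

### B.3 The scout

Consider an epoch starting at time $s$. On pure actions, define the *padded deficit*
$$y_t(a)=\Gamma+V(s,t)-F_{s,t}(a).$$
It is at least $\Gamma$ and changes by at most 2 per round. The scout makes two kinds of probe, and each probe feeds only the estimator for which it was drawn.

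**Local probes.** Each ball has an affine *reference* $\bar y$, initially the constant $\Gamma$, and is probed as in Lemma 2 with this reference. Let $\hat F_t$ be the sum of the resulting estimators over $(s,t]$, formed separately for each ball. Put
$$\hat y_t(a)=\Gamma+\max_{a'}\hat F_t(a')-\hat F_t(a).$$
After round $t$, the scout acts as follows.

- It raises an alarm if $\hat y_t(a)<\hat y_\tau(a)/4$ for some $a$ and some $s\le\tau<t$, or if $\hat y_t(a)>4\rho T$ for some $a$.
- Otherwise, for each ball on which $\hat y_t>8\bar y$ somewhere, it replaces the reference by the restriction of $\hat y_t$. This begins a new *phase* for that ball.

All references lie between $\Gamma$ and $4\rho T$. By Lemma 2(4), each ball has at most $1+2\log_2(4T/\varepsilon)\le L$ phases per epoch.

**Sketch probes.** These handle balls on which the cumulative reward is nearly constant, using random projections as in [2, 18]. Let $p=mT/\varepsilon^2=1/(L^2m)$. For each $n\in\{1,4,16,\dots\}$ with $\sqrt n\le2T/\varepsilon$, draw independent uniform directions $g_1,\dots,g_n\in\{\pm1/\sqrt m\}^m$ before play.

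The sketches of ball $k$ are *active* in round $t$ if $\hat y_\tau(k,0)\le40\Gamma$ for all $s\le\tau<t$. While active, sketch $n$ probes each of the $2n$ actions $(k,\pm g_i)$ with probability $p/(2n)$. If the probe $(k,\pm g_i)$ returns $r$, the vector $\hat x_t\in\mathbb R^n$ has $i$th coordinate $\pm r\sqrt{mn}/p$ and all others zero. If sketch $n$ makes no probe, $\hat x_t=0$. Define
$$\hat Q_n=\Big\|\sum_{s<\tau\le t}\hat x_\tau\Big\|^2-\sum_{s<\tau\le t}\|\hat x_\tau\|^2.$$

Local probes have total probability at most $2p$ per ball, and there are at most $L-2$ sketch sizes. The total probing probability is therefore at most $KLp\le q$. So all probes can be realized as disjoint events within the side rounds.

**Reports.** If $\min_u\hat y_t(k,u)>3\Gamma$, the scout reports $\hat V_k(t)=-\infty$. Otherwise there are two cases.

*Case 1: the sketches of ball $k$ were active throughout $(s,t]$.* Let $\hat b$ be $1/p$ times the sum of the rewards observed by sketch $n=1$. Choose $\hat h\in[0,T]$ to minimize
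$$\max_n\frac{|\hat Q_n-\hat h^2|}{\hat h^2/\sqrt n+\sqrt n\,\varepsilon^2},$$
and report $\hat V_k(t)=\hat b+\hat h$.

*Case 2: they were not.* Write $\hat F_t(k,u)=\hat b+\langle\hat\Theta,u\rangle$. Using the local estimators $\hat f_\tau$ of this ball, report
$$\hat V_k(t)=\hat b+\Big(\|\hat\Theta\|^2+\sum_{s<\tau\le t}[\hat f_\tau,\hat f_\tau]\Big)_+^{1/2}.$$

### B.4 Proof of Theorem 3

We work on the event that all concentration bounds below hold. By a union bound it has probability at least $1-1/T$.

**Coarse accuracy.** Let $E_t=\hat F_t-F_{s,t}$. We claim that, for $s\le t\le e$,
$$|E_t|\le y_t/20,\qquad |\hat y_t-y_t|\le y_t/10.\tag{4}$$
Both errors vanish at $t=s$. Suppose (4) holds at $t-1$. The epoch did not end at $t-1$, so every reference used so far is at most $4\hat y_{t-1}\le5y_t$ on its ball.

Apply (F) to each coordinate in Lemma 2(1), and then apply Lemma 2(2). The error accumulated in any initial part of a phase with reference $\bar y$ is at most $(2\sqrt mL/\rho)\bar y$. Summing over at most $L$ phases gives $|E_t|\le10y_t/L^3\le y_t/20$.

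Evaluating at a maximizer of $F_{s,t}$ gives $\max\hat F_t\ge V(s,t)-\Gamma/20$. Also
$$\hat F_t\le V(s,t)+\Gamma-\tfrac{19}{20}y_t\le V(s,t)+\Gamma/20.$$
The second inequality of (4) follows, which completes the induction.

**Part (c).** By (4), $\hat y_t\le1.1(\Gamma+2T)\le4\rho T$. So an alarm at time $e$ means that $\hat y_e(a)<\hat y_\tau(a)/4$ for some $a$ and $\tau$. By (4) again, $y_\tau(a)\ge3y_e(a)$. Therefore
$$V(s,\tau)+F_{\tau,e}(a)-V(s,e)=y_\tau(a)-y_e(a)\ge\Gamma.$$

**Part (d).** Apply (F) with $\sigma=\sqrt T$ to each coordinate of $\mathbf 1\{\tau\text{ is a side round}\}f_\tau$. The error at any action is at most $(1+\sqrt m)L\sqrt T\le2\varepsilon$.

**Part (b).** Apply the same argument to $\mathbf 1\{\text{a probe is made at }\tau\}f_\tau$, and apply (F) to the rewards of the probes. Uniformly over intervals and comparators, the regret of the probes is then within $O(\varepsilon)$ of the same sum with each probe indicator replaced by its conditional probability. We bound the latter sum.

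Let $a^*$ maximize $F_{s,e}$, so that $y_e(a^*)=\Gamma$. Since the epoch did not end at $e-1$, (4) gives $y_\tau(a^*)\le6\Gamma$ throughout the epoch.

Consider a phase $(\tau_1,\tau_2]$ with reference $\bar y$, and an action $a$ in its ball. We have $\hat y_{\tau_2-1}(a)\le8\bar y(a)$, so $y_{\tau_2}(a)\le10\bar y(a)$. Hence
$$F_{\tau_1,\tau_2}(a^*)-F_{\tau_1,\tau_2}(a)\le y_{\tau_2}(a)+y_{\tau_1}(a^*)\le16\bar y(a).$$
The probing probabilities are constant during the phase, so its local probes contribute at most
$$\sum_j\frac{16\rho^2T}{\bar y(u_j)}\le\frac{32m\rho^2T}{\Gamma}=32p\Gamma.$$

Each sketch probes with constant probability $p$ on an initial part of the epoch, and its mean action is $(k,0)$. At the end of that part, $y(k,0)\lesssim\Gamma$. So each sketch contributes $O(p\Gamma)$. The total over balls, phases and sketches is $O(KLp\Gamma)$, and
$$KLp\Gamma=KL^4\varepsilon/\sqrt m\le L\mu.$$

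**Part (a).** If $V_k(s,t)\ge V(s,t)-\Gamma$, then $\min_u\hat y_t(k,u)\le2.2\Gamma$, so the report is finite. It therefore suffices to show that every finite report has error $O(L^2\varepsilon)$, which is at most $\mu/2$. Fix $s,t,k$, and write
$$F_{s,t}(k,u)=b+\langle\Theta,u\rangle,\qquad h=\|\Theta\|,\qquad V_k(s,t)=b+h.$$

*Case 1.* The summands of $\hat b$ are unbiased and $\varepsilon$-light, so $|\hat b-b|\le L\varepsilon$.

Fix $n$ and condition on the directions. The vector $\hat x_\tau$ has mean $x_\tau$, where $x_{\tau,i}=\sqrt{m/n}\,\langle\theta_{\tau,k},g_i\rangle$. It has at most one nonzero coordinate. Each coordinate has magnitude at most $\sqrt{mn}/p\le2\varepsilon$ and second moment at most $m/p=\varepsilon^2/T$. So $\hat x_\tau$ is $\varepsilon$-light, and $\|x_\tau\|\le\varepsilon/\sqrt T$ by Jensen's inequality.

By (F), the cumulative sketch error always has norm at most $L\sqrt n\,\varepsilon$. Use (3) with the Euclidean inner product and $Z=X:=\sum_{s<\tau\le t}x_\tau$. Apply (F) to its martingale sum, keeping only the terms whose preceding error obeys this norm bound. This restriction is predictable, and on our event it removes nothing. We obtain
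$$|\hat Q_n-\|X\|^2|\lesssim L\|X\|\varepsilon+L^2\sqrt n\,\varepsilon^2.$$

Next, $\|X\|^2$ is the average of the $n$ independent variables $m\langle\Theta,g_i\rangle^2$. These have mean $h^2$ and subexponential norm $O(h^2)$. Bernstein's inequality gives $|\|X\|^2-h^2|\le Lh^2/\sqrt n$, with the same failure probability as in (F). In particular $\|X\|\le\sqrt{2L}\,h$. Combining these bounds,
$$|\hat Q_n-h^2|\lesssim L^2\big(h^2/\sqrt n+\sqrt n\,\varepsilon^2\big)\quad\text{for every }n.$$

By its definition, $\hat h$ satisfies the same inequalities. Let $H=\max\{h,\hat h\}\le T$. If $H\le\varepsilon$, we are done. Otherwise choose $n$ with $H/\varepsilon\le\sqrt n\le2H/\varepsilon$. Then $|\hat h^2-h^2|\lesssim L^2H\varepsilon$, so $|\hat h-h|\lesssim L^2\varepsilon$.

*Case 2.* Restrict all functions to ball $k$, and let $\delta=\min_uy_t(u)$. The report is finite, so $\delta\le4\Gamma$. At an earlier time $\hat y(0)$ exceeded $40\Gamma$, and there is no alarm at $t$. Hence $\hat y_t(0)\ge10\Gamma$, and $\delta+h=y_t(0)\ge9\Gamma$. It follows that
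$$h\ge5\Gamma,\qquad [y_t,y_t]=\delta(\delta+2h)\le12\Gamma h,\qquad V_k(s,t)-\hat b=h-E_t(0)\ge0.9h.\tag{5}$$

Use (3) with $Q=[\cdot,\cdot]$, $x_\tau=f_\tau$ and $Z=F_{s,t}-V_k(s,t)$. Here $[Z,Z]=0$ and $|Z|\le y_t$. In the martingale sum, keep only the terms for which the current reference is at most $5y_t$ and $|E_{\tau-1}|\le y_t$. For fixed $s$ and $t$, the function $y_t$ is deterministic, so this restriction is predictable. By (4) and the absence of an alarm at $t$, it removes nothing on our event.

For each retained term, $|Z+E_{\tau-1}-f_\tau|\le3y_t$. By Lemma 2(3), the terms are $([y_t,y_t]/\rho)$-light. Also $|[f_\tau,f_\tau]|\le1$. Now (F), (3) and (5) give
$$\Big|(V_k(s,t)-\hat b)^2-\|\hat\Theta\|^2-\sum_\tau[\hat f_\tau,\hat f_\tau]\Big|\lesssim\frac{L\Gamma h}\rho+T\lesssim L\varepsilon h.$$
For $x>0$ and any real $z$, we have $|x-\sqrt{z_+}|\le|x^2-z|/x$. With the last inequality of (5), this yields $|\hat V_k(t)-V_k(s,t)|\lesssim L\varepsilon$. ∎

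## C Proofs of Selective Opening

*Proof of Theorem 4.* For $s\le t\le e$, define
$$Z_k(t)=V_k(s,t)+\mu\xi_k,\qquad Z^*(t)=\max_kZ_k(t),\qquad G_k(t)=Z^*(t)-Z_k(t).$$
The *leader* at time $t$ is the almost surely unique ball with $G_k(t)=0$. The *pack* at time $t$ is $\{k:G_k(t)\le3\mu\}$, similar to the lead pack of [8]. Each $G_k$ changes by at most 2 per round. Let $N_x$ be the number of balls with $\min_tG_k(t)\le x\mu$.

**Balls that approach the lead often take it.** Condition on $\xi_j$ for all $j\ne k$. There is a number $c$ such that, for every $x\ge0$, the event $\{\min_tG_k(t)\le x\mu\}$ equals $\{\xi_k\ge c-x\}$. Since $\mathbb P(\xi_k\ge c-5)\le\exp(5)\,\mathbb P(\xi_k\ge c)$, we get
$$\mathbb EN_5\le\exp(5)\,\mathbb EN_0.\tag{6}$$

**Packs are small.** Fix $t$ and $j<K$. Condition on which $j$ balls have the largest values $Z_k(t)$, and on all the other values. Call the largest of the other values $z$. The top $j$ values are then independent, and each is $\max\{z,V_k(s,t)\}$ plus $\mu$ times a standard exponential.

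If the pack has more than $j$ members, all these $j$ values are at most $z+3\mu$. This has probability at most $(1-\exp(-3))^j$. Consequently, with probability at least $1-(2dT)^{-10}$, every pack has at most $L$ members and $\max_k\xi_k\le L$. Call this event $\mathcal G$, and assume it until the last step.

**Which balls open.** A member of the pack has
$$V_k(s,t)\ge V(s,t)-(L+3)\mu\ge V(s,t)-\Gamma.$$
Its estimate is therefore accurate to $\mu/2$, and no estimate exceeds the true value by more than $\mu/2$. Hence rule (1) opens every member of the pack at each time $t<e$, and it opens only balls with $G_k(t)\le5\mu$. At most $N_5$ balls are opened.

**Dividing the epoch.** Put $\tau_0=s$. Let $\tau_{i+1}$ be the first time in $(\tau_i,e]$ at which the leader is outside the pack of time $\tau_i$. Suppose this defines $\tau_0,\dots,\tau_P$. Every ball that ever leads belongs to one of these $P+1$ packs, so
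$$N_0\le L(P+1).\tag{7}$$

**Constructing a plan.** We cover each stretch $(\tau_i,\tau_{i+1}]$, and the last stretch $(\tau_P,e]$, backwards from its right endpoint.

At the current endpoint $t>\tau_i$, let $k$ be the leader. Let $t'$ be the earliest time in $[\tau_i,t]$ such that $k$ is in the pack throughout $[t',t]$. Then $t'<t$, and ball $k$ has been opened by time $t'$. Assign it to $(t',t]$. By subadditivity of $V_k$,
$$V_k(t',t)\ge Z_k(t)-Z_k(t')=Z^*(t)-Z^*(t')+G_k(t').$$
If $t'>\tau_i$, then $G_k(t')\ge3\mu-2\ge2\mu$, and we continue from $t'$.

A stretch covered by $j$ intervals thus scores at least the increment of $Z^*$ plus $2\mu(j-1)-\lambda j$. In each of the first $P$ stretches, the final leader was outside the initial pack. So $j\ge2$ there, and the extra term is at least $\mu$. In the last stretch, it is at least $-\lambda$. Finally, $Z^*(e)-Z^*(s)\ge V(s,e)-L\mu$. With (7), this gives
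$$U\ge V(s,e)-(L+2)\mu+\frac\mu LN_0-\lambda N_5\qquad\text{on }\mathcal G.\tag{8}$$

**Taking expectations.** Some ball always opens at time $s$, so $U\ge-T-(K+1)\lambda$ on every outcome. Outside $\mathcal G$, inequality (8) therefore fails by at most $O(KT\mu)$, which contributes $O(\mu)$ in expectation. Since $\mu/L=L\lambda\ge\exp(5)\lambda$, inequality (6) shows that the last two terms of (8) have nonnegative total expectation. ∎

## D Proofs of Upper Bounds

*Proof of Proposition 1.* Let $\mathcal X$ be a union of $(1/T)$-nets of the balls in $\mathcal O$, with $|\mathcal X|\le K(3T)^m$. Moving the comparator to $\mathcal X$ costs at most $|I|/T$. Work in the span of $\mathcal X$, whose dimension is $D\le2m|\mathcal O|$. If $\gamma:=\eta D>1/2$, the claimed bound exceeds $2|I|$. So assume $\gamma\le1/2$.

The Kiefer–Wolfowitz theorem [13] gives a distribution $\nu$ on $\mathcal X$ whose second moment matrix satisfies $a^\top\Sigma_\nu^{-1}a\le D$ for all $a\in\mathcal X$. Start with uniform weights $w_1$. Draw $a_t$ from $(1-\gamma)w_t+\gamma\nu$, let $\Sigma_t$ be the second moment matrix of this distribution, and set
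$$\hat f_t(a)=a^\top\Sigma_t^{-1}a_t\,f_t(a_t),\qquad w_{t+1}(a)=\Big(1-\frac1T\Big)\frac{w_t(a)\exp(\eta\hat f_t(a))}{\sum_{a'}w_t(a')\exp(\eta\hat f_t(a'))}+\frac1{T|\mathcal X|}.$$
Given the past and $f_t$, the estimator is unbiased, $|\eta\hat f_t|\le1$, and $\mathbb E\sum_aw_t(a)\hat f_t(a)^2\le2D$.

Telescope $\log w_t(a)$ over $I$, using $w_t(a)\ge1/(T|\mathcal X|)$ and $\exp(x)\le1+x+x^2$ for $|x|\le1$. This gives
$$\sum_{t\in I}\Big(\hat f_t(a)-\sum_{a'}w_t(a')\hat f_t(a')\Big)\le\frac{\log(T|\mathcal X|)+2}\eta+\eta\sum_{t\in I}\sum_{a'}w_t(a')\hat f_t(a')^2.$$
Take expectations and add $2\gamma|I|$ for the mixing with $\nu$. The result is at most $mL/\eta+4\eta D|I|$. ∎

*Proof of Theorem 5.* The rewards are fixed, and the scout uses only its own probes. We may therefore define its run over the whole horizon, including the part after the algorithm has stopped it. This run is independent of $J$, of the perturbations, and of the internal randomness of the three copies.

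The failure event of Theorem 3 contributes at most 2 to the regret. Condition on a run of the scout for which Theorem 3 holds. Once $J$ and the perturbations are also fixed, the rounds, open sets and restart times of all copies are fixed, so Proposition 1 applies to them. Its first term equals $\varepsilon$.

**Main rounds.** Consider an epoch $(s,e]$ that the algorithm executes. Suppose $r$ balls are opened, and take a best plan. Let it have $j$ intervals, and let $W$ be the sum of their values.

Restarts split these intervals into at most $j+r$ pieces. By Theorem 3(d) and Proposition 1, the expected reward on the main rounds is at least
$$(1-q)W-2\varepsilon j-\varepsilon(j+r)-8mr\sqrt T-1\ \ge\ (1-q)(W-\lambda j-\lambda r)=(1-q)U.$$
By Theorem 4, its average over the perturbations is at least $(1-q)V(s,e)-O(L\mu)$.

**Side rounds.** Suppose the epoch has $n$ side rounds. Compare both the probes and the second copy with a pure maximizer of $F_{s,e}$. By Theorem 3(b), Theorem 3(d) and Proposition 1, their expected reward is at least
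$$qV(s,e)-O(L\mu)-8mKn/\sqrt T.$$
The expected number of side rounds over the whole horizon is $T/(2K)$. So the last term, summed over all epochs, has unconditional expectation at most $4m\sqrt T$.

Apart from that term, each executed epoch earns at least $V(s,e)-O(L\mu)$ in expectation. At most $J\le\lceil\log_2K\rceil+1\le L$ epochs are executed.

**After the $J$th alarm.** Let $N$ be the number of alarms in the scout's complete run. If $J\le N$, the third copy starts at the time $s$ of the $J$th alarm. Against any sequence of pure actions with at most three pieces, its regret is at most
$$3\varepsilon+8mK\sqrt T+1\le5K\varepsilon.$$
It therefore earns at least $V(s,T)-5K\varepsilon$ in expectation.

If $J\le N-1$, the next epoch $(s,e]$ of the complete run also ends in an alarm. Theorem 3(c) then gives a time $\tau$ with
$$V(s,\tau)+V(\tau,e)+V(e,T)\ge V(s,e)+V(e,T)+\Gamma\ge V(s,T)+\Gamma.$$
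In this case the guarantee for the third copy improves by $\Gamma$. Averaged over $J$, its shortfall relative to $V(s,T)$ is at most
$$5K\varepsilon\,\mathbb P(J\le N)-\Gamma\,\mathbb P(J\le N-1).$$
This is zero for $N=0$ and equals $5\varepsilon$ for $N=1$. For $N\ge2$ it is nonpositive, because $\mathbb P(J\le N)\le2\,\mathbb P(J\le N-1)$ and $\Gamma\ge10K\varepsilon$.

**Summing up.** By subadditivity, the values $V$ of the executed epochs and of the remaining interval sum to at least $V(0,T)$. The regret is therefore at most
$$O(L^2\mu)+4m\sqrt T+5\varepsilon+2=O(L^6m\sqrt T).\qquad∎$$
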